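# IMPORTANCE SAMPLING FOR INDICATOR MARKOV CHAINS ON CONTAGION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study exponentially small tail probabilities of the transition count of a Markov chain on $\{0,1\}^n$ whose components interact through a weighted network. The rates are assumed bounded, smooth and mutually comparable, and the weights have bounded row and column sums. We construct a polynomial-time importance sampling scheme that is logarithmically efficient whenever the links of non-vanishing weight form a hyperfinite graph, such as a planar one, or have small total weight at each component. If all links together have small total weight at each component, bounded relative error is attainable in polynomial expected time on any network. For log-linear contagion and sufficiently small rates, any total weight below 4 is small enough. Under the randomized Gap Exponential Time Hypothesis, the constant 4 cannot be increased, even for logarithmic efficiency.

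## 1 INTRODUCTION

An indicator Markov chain records which of $n$ events have occurred. It is a continuous-time chain $M$ on $\{0,1\}^n$, with $M_0=0$, whose components switch to 1 one at a time and never switch back. Component $i$ switches at rate $p_n^i(t,B)$ when $M_t=B$. The components, which we call names, may be firms that default, parts that fail or individuals who become infected. We scale the horizon to 1, write $C_t=\sum_iM_t^i$, and seek to estimate
$$y_n=\mathbb P(C_1\ge k),\qquad k=\lceil\mu n\rceil,\quad\mu\in(0,1).$$
An unbiased estimator $Y_n$ is *logarithmically efficient* if $\log\mathbb EY_n^2/\log y_n\to2$. It has *bounded relative error* if $\mathbb EY_n^2=O(y_n^2)$.

Let $p_n=\sum_ip_n^i$, and let $\underline p_n$ and $\bar p_n$ be the infimum and supremum of $p_n(t,B)/k$ over $t\le1$ and $B\ne(1,\dots,1)$. Theorem 1 of Giesecke and Shkolnik (2010) gives a logarithmically efficient importance sampling (IS) scheme when
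$$\limsup_n\bar p_n<1,\qquad\frac{\varphi(\bar p_n)}{\varphi(\underline p_n)}\to1,\qquad\text{where }\varphi(p)=p-1-\log p.\tag{1}$$
The second requirement asks that the total rate be almost independent of the state. It fails if the individual rates stay between two positive constants, since then $\underline p_n=O(1/n)$.

Deng, Giesecke, and Lai (2012) add resampling and obtain logarithmic efficiency under technical conditions. Djehiche, Hult, and Nyquist (2016) treat a fixed number of homogeneous groups and prove optimality when the model reduces to one dimension. Bezemek and Heldman (2022) treat mean-field diffusions. Sun, Moody, and Barthel (2026) propose a cluster algorithm for general networks and assess it numerically. We know of no earlier efficiency theorem for the networks considered here, where every name may be different and a single transition may change a neighbor's rate by a constant factor.

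We prove the following for the rates of Condition 1 below and exponentially small $y_n$.

- Theorem 1 gives logarithmic efficiency under the network Condition 2. This allows contagion of any bounded strength on planar graphs and lattices, or weak contagion on arbitrary graphs, with heterogeneous mean-field contagion added. One sample serves all $\mu$. Corollary 1 extends the scheme to a class containing every chain that satisfies (1).
- Theorem 2 gives bounded relative error at polynomial expected cost for weak contagion on arbitrary graphs.
- Theorem 3 shows, under a complexity hypothesis, that our meaning of "weak" is optimal for log-linear contagion in the limit of small rates.

These results are asymptotic. Theorem 1 has no convergence rate, the polynomial costs are high, and we make no claim about numerical performance.

Several ideas are borrowed. Koehler, Lee, and Risteski (2022) sample Ising models by separating a weak interaction from a low-rank one and solving for a tilt. Our handling of small links is in the spirit of Chatterjee and Dembo (2016), and guessing a random subsample goes back to Arora, Karger, and Karpinski (1999). We use the comparison argument of Dobrushin (1970), local marginals as in Weitz (2006), and defensive mixtures as in Owen and Zhou (2000). Carlson et al. (2022) study computational thresholds for Ising models with a count constraint. Theorem 3 adapts the reductions of Sly (2010) and Galanis, Kalavasis, and Kandiros (2024).

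Costs count arithmetic operations, elementary functions, uniform draws, and evaluations of a rate or of its time integral in a fixed state.

## 2 RARE EVENT REGIME

We call the tail *exponentially small* if $\limsup_n n^{-1}\log y_n<0$. The first requirement in (1) is sufficient. Indeed, $C_1$ is dominated by a Poisson variable with mean $k\bar p_n$, so for $\bar p_n<1$ Chernoff's bound gives
$$y_n\le e^{-k\varphi(\bar p_n)}.\tag{2}$$

### 2.1 Network Conditions

Let $\beta$ be a real $n\times n$ matrix with zero diagonal. Put $b^{ij}=|\beta^{ij}|+|\beta^{ji}|$ and $I^i=\{\sum_j\beta^{ij}s_j:s\in[0,1]^n\}$. Both $\beta$ and the functions $u^i$ below may depend on $n$, and they need not converge.

**Condition 1.** *The rates are*
$$p_n^i(t,B)=(1-B^i)\,\theta_n\exp u^i\Big(t,\sum_j\beta^{ij}B^j\Big).$$
*There are constants $K\ge1$, $\theta>0$ and $\kappa\ge0$ such that $0<\theta_n\le\theta$ and $\sum_jb^{ij}\le K$. On $[0,1]\times I^i$, the function $u^i(t,z)$ takes values in $[-K,0]$ and is $K$-Lipschitz in $t$. Its derivative $\partial_zu^i$ takes values in $[0,1]$ and is $\kappa$-Lipschitz in $z$.*

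For example, take uniformly Lipschitz base rates $f^i$ lying between two positive constants, and a matrix with bounded absolute row and column sums. The log-linear rates $f^i(t)\exp\sum_j\beta^{ij}B^j$ satisfy Condition 1 with $\kappa=0$. The additive rates $f^i(t)+\sum_j\tilde\beta^{ij}B^j$ with $\tilde\beta\ge0$, the form used in the experiments of Giesecke and Shkolnik (2010), satisfy it with $\beta^{ij}=\tilde\beta^{ij}/\min f^i$ and $\kappa=1$.

Call $\lambda\ge0$ *subcritical* if
$$\alpha=\alpha(\lambda)=\tfrac14\big[(1+\theta)\lambda+(\kappa+\theta+\kappa\theta)\lambda^2\big]<1.\tag{3}$$
Let $G_n(\delta)$ be the graph joining $i$ and $j$ when $b^{ij}>\delta$. Its degrees are at most $K/\delta$. The *load* of $i$ is the sum of $b^{ij}$ over its neighbors in $G_n(\delta)$.

**Condition 2.** *There is a subcritical $\lambda$ with the following property. For all $\delta,\epsilon>0$ there is an $s$ such that, for all large $n$, one can delete at most $\epsilon n$ vertices of $G_n(\delta)$ so that every remaining vertex of load above $\lambda$ lies in a connected component with at most $s$ vertices.*

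Suppose that $\beta$ is the sum of a local matrix and a matrix whose largest absolute entry tends to zero. Condition 2 then holds in each of these cases.

1. The local matrix has planar support. For every $\epsilon$, deleting at most $\epsilon n$ vertices breaks a planar graph into pieces of size bounded in terms of $\epsilon$ (Lipton and Tarjan 1980). Any family with this property, called *hyperfiniteness*, will do.
2. The names are distinct points of a lattice of fixed dimension, and the local weights tend to zero with distance, uniformly in $n$. Here one deletes the walls of a randomly shifted grid of large boxes.
3. The local matrix has arbitrary support, and its own sums $\sum_jb^{ij}$ are at most a subcritical constant.

From now on, $c$ denotes positive constants that depend only on $K,\theta,\kappa,\lambda,\mu$ and may change from line to line.

### 2.2 Law of the Transition Times

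Let $\tau_i$ be the transition time of name $i$, set to $\infty$ if it exceeds 1. Write $C(\tau)$ for the number of finite coordinates. Let $d\tau$ be the $n$-fold product of Lebesgue measure on $(0,1]$ plus a unit atom at $\infty$. The density of $\tau$ is $\pi(\tau)=\theta_n^{C(\tau)}e^{F(\tau)}$, where
$$F(\tau)=\sum_i\Big[\mathbf 1(\tau_i\le1)\,u^i(\tau_i,Z^i_{\tau_i})-\theta_n\int_0^{\tau_i\wedge1}e^{u^i(t,Z_t^i)}dt\Big],\qquad Z_t^i=\sum_j\beta^{ij}\mathbf 1(\tau_j<t).\tag{4}$$
We have $-cn\le F\le0$, and changing one coordinate changes $F$ by at most $c$.

For an integer $J$, put $x_i=\lceil J\tau_i\rceil\in\{1,\dots,J,\infty\}$ and $Z_{ia}(x)=\sum_j\beta^{ij}\mathbf 1(x_j<a)$ for $1\le a\le J$. For arrays $z$ with $z_{ia}\in I^i$, define
$$H(x,z)=\sum_i\Big[\mathbf 1(x_i\le J)\,u^i(x_i/J,z_{ix_i})-\frac{\theta_n}J\sum_{a\le x_i\wedge J}e^{u^i(a/J,z_{ia})}\Big].$$
Then
$$|H(x,z)-H(x,z')|\le(1+\theta)\|z-z'\|_1.\tag{5}$$
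If $\lceil Jt\rceil=a$, then $|Z_t^i-Z_{ia}(x)|\le\sum_j|\beta^{ij}|\mathbf 1(x_j=a)$. Comparing term by term gives
$$|F(\tau)-H(x,Z(x))|\le\frac{cn}J+R(x),\qquad R(x)=\sum_{j<i}b^{ij}\mathbf 1(x_i=x_j\le J).\tag{6}$$
Set $w(x)=J^{-C(x)}e^{H(x,Z(x))}$ and $V_\ell=\sum_{C(x)=\ell}w(x)$.

**Lemma 1.** *Assume Condition 1. Let $0<\epsilon<1$ and $J\ge e^{K/\epsilon}$. There is an integer $L\ge1+\theta$, independent of $n$, such that for all $\ell,\ell'$,*
$$\mathbb E[e^R\mid C_1=\ell]\le e^{c\epsilon n},\qquad\theta_n^\ell V_\ell\le e^{c\epsilon n}\,\mathbb P(C_1=\ell),\qquad V_{\ell'}\le e^{\epsilon n+L|\ell'-\ell|}V_\ell.$$

*Proof.* Given the set of finite coordinates, their joint density is at most $e^{cn}$. Suppose instead that they are independent and uniform, and reveal them in order. Each increment of $R$ lies in $[0,K]$ and has conditional mean at most $K/J$. By convexity, $e^{R/\epsilon}$ then has mean at most $(1+e^{K/\epsilon}/J)^n\le2^n$. Hence $\mathbb E[e^{R/\epsilon}\mid C_1=\ell]\le e^{cn}$, and Jensen's inequality gives the first bound. The second follows from the first, (6) and $1/J\le\epsilon$.

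For the third, let $m=|\ell'-\ell|$. The ratio $V_\ell/\binom n\ell$ is the uniform average of $e^{H(x,Z(x))}$ over $\{C(x)=\ell\}$. Uniform points of the two levels can be coupled to differ in $m$ coordinates, so the two averages differ by a factor of at most $e^{cm}$. Finally, $\binom n{\ell'}/\binom n\ell\le\binom nm\le e^{\epsilon n}\epsilon^{-m}$. □

### 2.3 Decay of Influence

The mixed second differences of $F$ in coordinates $j\ne l$ are bounded by $4\omega_{jl}$, where
$$4\omega_{jl}=(1+\theta)b^{jl}+(\kappa+\theta+\kappa\theta)\sum_i|\beta^{ij}\beta^{il}|.\tag{7}$$
To see this, consider the $i$th summand of (4) and postpone $\tau_j$, where $j\ne i$. Whatever $\tau_i$ is, the first term changes by an amount between 0 and $-\beta^{ij}$, and the second by an amount between 0 and $\theta\beta^{ij}$. The mixed difference in $(i,j)$ is therefore at most $(1+\theta)|\beta^{ij}|$. For $j,l\ne i$, use that $\partial_zu^i$ and $\partial_ze^{u^i}$ have Lipschitz constants $\kappa$ and $1+\kappa$.

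Put $\omega_{jj}=0$. The matrix $\omega$ is symmetric. Its row sums are at most $\alpha(\lambda)$ if all $\sum_jb^{ij}\le\lambda$.

We recall Dobrushin's argument for a law whose log-density has mixed differences at most $4\omega_{jl}$. Changing coordinate $l$ perturbs the conditional log-density of coordinate $j$ by a function of oscillation at most $4\omega_{jl}$. This moves the conditional law by at most $\omega_{jl}$ in total variation: along the exponential interpolation, the derivative of the probability of any event is a covariance bounded by $\frac12\cdot2\omega_{jl}$.

Now hold some coordinates fixed and run two Gibbs samplers, possibly with different fixed values. At each step both choose the same uniform index. If that coordinate is free, they resample it under a maximal coupling. The disagreement probabilities satisfy
$$d_j(t+1)\le\Big(1-\frac1n\Big)d_j(t)+\frac1n\sum_l\omega_{jl}d_l(t)\qquad(j\text{ free}).\tag{8}$$
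Start each sampler in its stationary conditional law and put $d_j=\limsup_td_j(t)$. Then
$$d_j\le\sum_l\omega_{jl}d_l\qquad(j\text{ free}).\tag{9}$$
If a function has oscillation at most $c_j$ in each coordinate $j$, its two conditional means differ by at most $\sum_jc_jd_j$.

## 3 IMPORTANCE SAMPLING

The scheme keeps the large links and freezes the input that each name receives through the others. It then tilts the frozen model so that the frozen input and a target count become typical. The tuning parameters are positive integers $J,L,r,1/\rho,1/\delta,1/\eta$.

### 3.1 Splitting the Network

We use a greedy partition of the kind in Hassidim et al. (2009). Start with $\mathcal U$ equal to the vertex set of $G_n(\delta)$ and with $\mathcal D$ empty. Search for a nonempty connected set $\mathcal O\subset\mathcal U$ that has at most $r$ vertices and at most $\eta|\mathcal O|$ neighbors in $\mathcal U\setminus\mathcal O$. Remove $\mathcal O$ and these neighbors from $\mathcal U$, add the neighbors to $\mathcal D$, and repeat.

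When no such set remains, move the $\lfloor\eta n\rfloor$ vertices of largest load from $\mathcal U$ to $\mathcal D$, or all of $\mathcal U$ if it is smaller. Thus $|\mathcal D|\le2\eta n$. Let $\Gamma$ be $G_n(\delta)$ without the edges that meet $\mathcal D$.

**Lemma 2.** *Assume Conditions 1 and 2. There is an $s(\delta,\eta)$ such that, for $r\ge s(\delta,\eta)$ and large $n$, each connected component of $\Gamma$ has at most $r$ vertices or has no vertex of load above $\lambda$.*

*Proof.* Put $\Delta=K/\delta$, and call a vertex heavy if its load exceeds $\lambda$. Condition 2 supplies $s$ and a deleted set $\mathcal D_0$ with $|\mathcal D_0|(1+\Delta/\eta)\le\eta n$.

When the search stops, let $\mathcal O$ be a component of $\mathcal U\setminus\mathcal D_0$ that contains a heavy vertex. It has at most $s$ vertices. It therefore has more than $\eta|\mathcal O|$ neighbors in $\mathcal U\setminus\mathcal O$, all of them in $\mathcal D_0$. Summing over such components gives $\eta\sum|\mathcal O|\le\Delta|\mathcal D_0|$. So $\mathcal U$ contains at most $\eta n$ heavy vertices, and the last step moves them all to $\mathcal D$. The sets found by the search are components of $\Gamma$, and the vertices of $\mathcal D$ are isolated in $\Gamma$. □

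### 3.2 Measure Change

Write $\beta=\beta_1+\beta_0$, where $\beta_1$ keeps the entries on the edges of $\Gamma$. Split $Z(x)=Z^1(x)+Z^0(x)$ accordingly.

Fix a level $\ell$, a *pilot set* $A$ of names, and values $x_A$ on that set. Let $\zeta_{ia}$ be the point of the interval $\{\sum_j\beta_0^{ij}s_j:s\in[0,1]^n\}$ nearest to
$$\rho^{-1}\sum_{j\in A}\beta_0^{ij}\mathbf 1(x_j<a).$$
With $\zeta$ now held fixed, let $S(x)\in\mathbb R^{n(J+1)}$ list the numbers $Z^0_{ia}(x)-\zeta_{ia}$ together with $n$ copies of $(C(x)-\ell)/n$. Its entries lie in $[-K,K]$, and
$$\|S(x)\|_1=\|Z^0(x)-\zeta\|_1+|C(x)-\ell|.$$
For $\gamma$ in the cube $[-L,L]^{n(J+1)}$, define a law on $\{1,\dots,J,\infty\}^n$ by
$$\nu_\gamma(x)=J^{-C(x)}\exp\big(H(x,Z^1(x)+\zeta)+\langle\gamma,S(x)\rangle-\Psi(\gamma)\big).\tag{10}$$
The log-normalizer $\Psi$ is convex, with $\nabla\Psi(\gamma)=\mathbb E_\gamma S$. Since $S$ is a sum of functions of single coordinates, the tilt creates no interactions.

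Let $N_i$ be the ball of radius $r$ about $i$ in $\Gamma$. Let $\nu^i_\gamma$ be $\nu_\gamma$ conditioned on $x_j=\infty$ for all $j\notin N_i$. It can be computed by enumeration on $N_i$. Let $\hat S(\gamma)$ be the mean of $S$ when each $x_i$ has its marginal law under $\nu_\gamma^i$. With $\Pi$ the Euclidean projection onto the cube, set
$$\gamma_1=0,\qquad\gamma_{t+1}=\Pi\big(\gamma_t-n^{-1/2}\hat S(\gamma_t)\big),\qquad\bar\gamma=\frac1n\sum_{t=1}^n\gamma_t.\tag{11}$$
The proposal is
$$Q(x)=(J+1)^{-|A|}\prod_{i\notin A}\nu^i_{\bar\gamma}\big(x_i\mid x_j:j\in N_i,\ j<i\big),\tag{12}$$
where $\zeta$ and $\bar\gamma$ are computed from $x_A$. To sample it, draw $x_A$ uniformly and then draw the other coordinates in increasing order. Placing each finite $\tau_i$ uniformly in its time cell gives the density $J^{C(x)}Q(x)$ with respect to $d\tau$.

### 3.3 IS Algorithm

For $n\ge16$, one trial consists of the following steps.

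- List all choices of $J,L,r,1/\rho,1/\delta,1/\eta$ in $\{1,\dots,\lceil\log\log\log n\rceil\}$ and of $\ell$ in $\{0,\dots,n\}$.
- For each choice, draw $n^2$ independent pilot sets. Each name joins each set independently with probability $\rho$.
- Let $q$ be the equally weighted mixture of all the resulting densities and the constant density $2^{-n}$. Draw $\tau$ from $q$ and return it with the weight $W=\pi(\tau)/q(\tau)$.

The weight uses the exact density $\pi$. Hence $\mathbb E[Wf(\tau)]=\int f\pi\,d\tau$ for all $f\ge0$, and the time grid causes no bias.

Each ball has at most $(1+K/\delta)^r=(\log n)^{o(1)}$ vertices. Enumerating its subsets or configurations therefore takes $n^{o(1)}$ steps. The mixture has $n^{3+o(1)}$ members, and each can be sampled or evaluated in $n^{3+o(1)}$ operations. A trial costs at most $n^{6+o(1)}$ operations.

## 4 LOGARITHMIC EFFICIENCY

**Theorem 1.** *Assume Conditions 1 and 2. There is a sequence $\epsilon_n\to0$ such that the output of the algorithm satisfies*
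$$\mathbb E[W^2;\,C(\tau)=\ell]\le e^{\epsilon_nn}\,\mathbb P(C_1=\ell)^2\qquad\text{for all }0\le\ell\le n.\tag{13}$$
*Consequently $Y_n=W\mathbf 1(C(\tau)\ge k)$ is unbiased, satisfies $\mathbb EY_n^2\le e^{o(n)}y_n^2$, and is logarithmically efficient for every $\mu$ at which the tail is exponentially small.*

*Proof.* Fix $\epsilon\in(0,1)$. Take $J$ and $L$ as in Lemma 1, and take $\rho$ with $\rho\log(J+1)\le\epsilon$. We will choose $\eta$ small in terms of $\epsilon$, and then let $n$ be large. Constants $c'$ may depend on $\epsilon$ but not on $\eta$ or $n$. All bounds are uniform in $\ell,\zeta,\gamma$.

*Step 1: separation of scales.* Put $\delta_1=1$. Given $\delta_m$, choose a positive integer $r_m\ge s(\delta_m,\eta)$ with $\alpha^{r_m/2}\le\eta$. Then choose $\delta_{m+1}<\delta_m$, the reciprocal of an integer, with $\delta_{m+1}(1+K/\delta_m)^{r_m}\le\eta$.

We have $\sum_{i,j}|\beta^{ij}|\le Kn$. So for some $m\le\lceil K/\eta\rceil$, the entries with $\delta_{m+1}<b^{ij}\le\delta_m$ have absolute sum at most $\eta n$. Take $\delta=\delta_m$ and $r=r_m$. The index $m$ may depend on $n$, but it ranges over a finite set. For large $n$, our parameters are therefore on the algorithm's list and Lemma 2 applies.

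Write $\beta_0=\beta_2+\beta_3$, where $\beta_2$ keeps the entries with $b^{ij}\le\delta_{m+1}$. Every nonzero entry of $\beta_3$ lies in the selected band or on an edge meeting $\mathcal D$. Hence
$$\max_{i,j}|\beta_2^{ij}|\cdot\max_i|N_i|\le\eta,\qquad\sum_{i,j}|\beta_3^{ij}|\le(1+2K)\eta n.\tag{14}$$

*Step 2: locality.* Condition $\nu_\gamma$ on all coordinates outside $N_i$ and on any subset of $N_i\setminus\{i\}$. We claim that changing the outside values moves the law of $x_i$ by at most $\eta$ in total variation.

The law $\nu_\gamma$ factorizes over the components of $\Gamma$. If the component of $i$ has at most $r$ vertices, it lies inside $N_i$ and the claim is immediate. Otherwise its loads are at most $\lambda$. The derivation of (7) applies to (10) with $\beta_1$ in place of $\beta$. On this component, $\omega$ has row sums at most $\alpha$ and vanishes between vertices at distance greater than 2. Fixed coordinates inside $N_i$ have $d_j=0$. Iterating (9) gives $d_i\le\alpha^{\lfloor r/2\rfloor+1}\le\eta$, which proves the claim.

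Averaging over the outside values shows that each factor in the product (12) is within $\eta$ of $\nu_{\bar\gamma}(x_i\mid x_1,\dots,x_{i-1})$. The latter is at least $1/c'$, because changing one coordinate changes $\log\nu_\gamma$ by at most $c'$. Similarly, the marginals used in $\hat S$ are within $\eta$ of the true ones. For small $\eta$ we obtain
$$Q(x)\ge(J+1)^{-|A|}e^{-c'\eta n}\nu_{\bar\gamma}(x),\qquad\|\hat S(\gamma)-\nabla\Psi(\gamma)\|_1\le c'\eta n.\tag{15}$$

The claim also bounds by $\eta$ the absolute covariance of indicator functions of $x_j$ and $x_l$ when $l\notin N_j$. By (14), each sum $\sum_j\beta_2^{ij}\mathbf 1(x_j<a)$ then has variance at most $K\eta+K^2\eta$. Likewise, $C(x)$ has variance at most $2\eta n^2$ for large $n$. Bounding the contribution of $\beta_3$ by its absolute sum gives
$$\mathbb E_\gamma\|S-\nabla\Psi(\gamma)\|_1\le c'\sqrt\eta\,n.\tag{16}$$

*Step 3: the normalizer.* Let $\gamma^*$ minimize $\Psi$ on the cube, and write $\nu^*,\mathbb E^*$ for the corresponding law and mean. Optimality gives $\langle\gamma^*,\nabla\Psi(\gamma^*)\rangle=-L\|\nabla\Psi(\gamma^*)\|_1$. Take logarithms and means in (10). Then use (16), followed by (5) with $L\ge1+\theta$:
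$$\begin{aligned}\Psi(\gamma^*)&=\mathbb E^*\big[H(x,Z^1+\zeta)-C\log J-\log\nu^*\big]-L\|\nabla\Psi(\gamma^*)\|_1\\&\le\mathbb E^*\big[H(x,Z^1+\zeta)-C\log J-\log\nu^*-L\|S\|_1\big]+c'\sqrt\eta\,n\\&\le\mathbb E^*\log\frac{w(x)e^{-L|C(x)-\ell|}}{\nu^*(x)}+c'\sqrt\eta\,n.\end{aligned}$$
By Jensen's inequality and Lemma 1, the last mean is at most
$$\log\sum_{\ell'}V_{\ell'}e^{-L|\ell'-\ell|}\le\log V_\ell+\epsilon n+\log(n+1).$$

Next we compare $\bar\gamma$ with $\gamma^*$ by the usual projected gradient estimate. Since $\Pi$ does not increase distances, expanding $\|\gamma_{t+1}-\gamma^*\|_2^2$ in (11) and summing yields
$$\frac1n\sum_{t=1}^n\langle\hat S(\gamma_t),\gamma_t-\gamma^*\rangle\le\tfrac12(J+1)(L^2+K^2)\sqrt n.$$
Convexity and (15) give $\Psi(\bar\gamma)-\Psi(\gamma^*)\le c'\sqrt n+c'\eta n$. So for large $n$,
$$\Psi(\bar\gamma)\le\log V_\ell+\epsilon n+c'\sqrt\eta\,n.\tag{17}$$

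*Step 4: the pilot set.* Fix $x$ with $C(x)=\ell$, draw $A$, and compute $\zeta$ from $x_A$. The interval used to define $\zeta_{ia}$ contains $Z^0_{ia}(x)$, so
$$|\zeta_{ia}-Z^0_{ia}(x)|\le\Big|\sum_j\big(\rho^{-1}\mathbf 1(j\in A)-1\big)\beta_0^{ij}\mathbf 1(x_j<a)\Big|.$$
The $\beta_2$ part of this sum has mean zero and variance at most $K\eta/\rho$. The $\beta_3$ part has absolute mean at most $2\sum_j|\beta_3^{ij}|$. By (14) and Markov's inequality, with probability at least $1/2$ we have both $\|S(x)\|_1\le c'\sqrt\eta\,n$ and $|A|\le4\rho n$. Call such an $A$ good for $x$.

By (5) and (10), $\nu_{\bar\gamma}(x)\ge w(x)\exp(-2L\|S(x)\|_1-\Psi(\bar\gamma))$. Combine this with (15) and (17), and now fix $\eta$ sufficiently small. Every good pilot set then gives
$$Q(x)\ge e^{-6\epsilon n}\,w(x)/V_\ell.\tag{18}$$

*Step 5: the second moment.* Fix $\tau$ with $C(\tau)=\ell$, and let $x$ be its vector of cells. Except with probability at most $2^{-n^2}$, one of the pilot sets for our parameters and level is good for $x$. The mixture has at most $n^4$ members, so (6), (18) and Lemma 1 then give
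$$\pi(\tau)/q(\tau)\le n^4e^{c\epsilon n+R(x)}\,\mathbb P(C_1=\ell).$$
In all cases, the constant density ensures that $\pi(\tau)/q(\tau)\le n^42^n\theta_n^\ell\le e^{cn}\mathbb P(C_1=\ell)$. Using Lemma 1 once more,
$$\mathbb E[W^2;C(\tau)=\ell]=\int_{C=\ell}\pi(\tau)\,\mathbb E\Big[\frac{\pi(\tau)}{q(\tau)}\Big]d\tau\le\big(n^4e^{c\epsilon n}+2^{-n^2}e^{cn}\big)\mathbb P(C_1=\ell)^2.$$
Since $\epsilon$ was arbitrary, (13) follows. Summing over $\ell\ge k$ gives $y_n^2\le\mathbb EY_n^2\le e^{o(n)}y_n^2$. □

The structure in Condition 1 is needed only approximately, and only for sums of rates. Partition the names into any number of groups, and write $p_n^g=\sum_{i\in g}p_n^i$ for a group $g$.

**Corollary 1.** *Let $\tilde M$, with rates $\tilde p_n^i$, satisfy Conditions 1 and 2. Let $M$ be any indicator Markov chain with $p_n=O(n)$. Suppose that for every group $g$ and all $t\le1$,*
$$e^{-\sigma_n}\tilde p_n^g(t,\tilde B)\le p_n^g(t,B)\le e^{\sigma_n}\tilde p_n^g(t,\tilde B)$$
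*whenever $B$ and $\tilde B$ have equal counts in every group and fewer than $k$ ones in total. Then, given $\tilde M$ and the groups, there is an unbiased polynomial-time estimator of $y_n$ with $\mathbb EY_n^2\le e^{o(n)+O(n\sigma_n)}y_n^2$. In particular, this gives a logarithmically efficient estimator for every chain satisfying (1).*

*Proof.* Generate $(\tau,W)$ for $\tilde M$, and return 0 if $C(\tau)<k$. Otherwise let $t_m$ and $g_m$ be the time and group of the $m$th transition. For $m\le k$, let $M$ jump at $t_m$, choosing $i\in g_m$ with probability $p_n^i/p_n^{g_m}$. This is the selection rule of Giesecke and Shkolnik (2010), applied within a group. Return $Y_n=W\Lambda$, where
$$\Lambda=\prod_{m\le k}\frac{p_n^{g_m}(t_m,M_{t_m-})}{\tilde p_n^{g_m}(t_m,\tilde M_{t_m-})}\,\exp\int_0^{t_k}\big(\tilde p_n(t,\tilde M_t)-p_n(t,M_t)\big)dt.$$
For the pair $(M,\tilde M)$, this likelihood ratio replaces the group rates of $\tilde M$ by those of $M$ and leaves the selection of names unchanged. After the replacement, $M$ has its own law, so $Y_n$ is unbiased.

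Since $|p_n-\tilde p_n|\le\sigma_n\max(p_n,\tilde p_n)$, we have $|\log\Lambda|=O(n\sigma_n)$. The tail probabilities of the two chains thus differ by a factor $e^{O(n\sigma_n)}$, and Theorem 1 gives the stated bound.

Under (1), use a single group and $\beta^{ij}=1/((1-\mu)n)$ for $i\ne j$. Define $\tilde M$ by
$$\theta_ne^{u(z)}=\frac{k\bar p_n}{n(1-(1-\mu)z)}\qquad\text{for }(1-\mu)z\le\mu.$$
Continue $u$ with slope 1, and normalize its maximum to 0. Condition 1 holds with $\kappa=1$. Condition 2 holds because $G_n(\delta)$ eventually has no edges. Before the $k$th transition, the total rate of $\tilde M$ is $k\bar p_n$. We may therefore take
$$\sigma_n=\log\frac{\bar p_n}{\underline p_n}\le\frac{\varphi(\underline p_n)-\varphi(\bar p_n)}{1-\bar p_n}=o(\varphi(\bar p_n)).$$
By (2), both $o(n)$ and $n\sigma_n$ are $o(|\log y_n|)$. □

## 5 BOUNDED RELATIVE ERROR

When the whole network is weak, the annealed importance sampling of Neal (2001) yields a stronger conclusion. The main point is to find a tilt under which the count equals $k$ with probability at least $1/n$.

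**Theorem 2.** *Assume Condition 1, and suppose that $\sum_jb^{ij}\le\lambda$ for all $i$ and $n$, with $\lambda$ subcritical. Fix $\mu$ and suppose that the tail is exponentially small. Then there is an unbiased estimator of polynomial expected cost with $\mathbb EY_n^2\le cn\,y_n^2$ for large $n$. The average of $n$ independent copies has bounded relative error.*

*Proof.* Let $\mathbb P_h$ have density proportional to $e^{F+hC}$, so that $\mathbb P=\mathbb P_{h_0}$ with $h_0=\log\theta_n$.

*Step 1: concentration.* Compare two conditionings of $\mathbb P_h$ on the first $j$ coordinates that differ only at $j$. Summing (9) and using the symmetry of $\omega$ gives $\sum_ld_l\le1/(1-\alpha)$. So if $f$ has oscillation at most $c$ in each coordinate, its Doob martingale has bounded increments. Hoeffding's lemma gives $\mathbb E_he^{t(f-\mathbb E_hf)}\le e^{ct^2n}$ for all real $t$. Applying Jensen's inequality on an event $\mathcal A$ and optimizing over $t$,
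$$\big|\mathbb E_h[f\mid\mathcal A]-\mathbb E_hf\big|\le c\sqrt{n\log(1/\mathbb P_h(\mathcal A))}.\tag{19}$$
The same moment bound gives a constant $c_1$ with $\mathbb P_h(|C-\mathbb E_hC|\le c_1\sqrt n)\ge1/2$ for all $h$.

*Step 2: a local lower bound.* Choose $h$ with $\mathbb E_hC=k-c_1\sqrt n$. Let $o_i$ be the conditional odds that $\tau_i$ is finite, given the other coordinates. These odds lie in $[e^{h-c},e^{h+c}]$, so $|h|\le c$.

Put $U=\sum_i\mathbf 1(\tau_i=\infty)o_i$. By the definition of $o_i$,
$$\mathbb E_h[U;C=\ell]=(\ell+1)\mathbb P_h(C=\ell+1),\qquad\mathbb E_hU=\mathbb E_hC.$$
Changing $\tau_j$ changes $\log o_i$ by at most $4\omega_{ij}$, so (19) applies to $U$.

Let $a_\ell=-\log\mathbb P_h(C=\ell)$. By Step 1, some $\ell_0\in[k-2c_1\sqrt n,k]$ has $a_{\ell_0}\le\frac12\log n+c$. If $\ell_0\le\ell<k$ and $a_\ell\le\log n$, then
$$e^{a_\ell-a_{\ell+1}}=\frac{\mathbb E_h[U\mid C=\ell]}{\ell+1}\ge1-c\sqrt{\frac{\log n}n}.$$
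Induction over at most $2c_1\sqrt n$ levels gives $a_k\le\frac12\log n+c\sqrt{\log n}\le\log n$ for large $n$.

*Step 3: finding a tilt.* By (8), $n^4$ Gibbs steps from any starting point come within $ne^{-(1-\alpha)n^3}$ of $\mathbb P_h$ in total variation. Each update can be drawn by rejection with a bounded expected number of attempts.

By Step 2, some point of the grid $n^{-1}\mathbb Z\cap[-c,c]$ has $\mathbb P_h(C=k)\ge1/(3n)$. Make $n^5$ independent runs at each grid point, and select the $h$ at which $C=k$ occurs most often. By Hoeffding's inequality, except with probability at most $e^{-n^2}$, the selected value satisfies
$$\mathbb P_h(C=k)\ge1/(6n).\tag{20}$$
Since $\mathbb P_h(C\ge k)$ increases with $h$ and $y_n$ is exponentially small, (20) forces $h>h_0$.

*Step 4: the estimator.* Put $G=F+hC$ and $N=n^2$. Draw $X_0$ from $2^{-n}d\tau$. For $1\le s\le N$, obtain $X_s$ from $X_{s-1}$ by $n^4$ Gibbs steps for the law proportional to $e^{sG/N}d\tau$. Set
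$$\hat Z=2^n\exp\Big(\frac1N\sum_{s=0}^{N-1}G(X_s)\Big),\qquad Y_n=\hat Z\,e^{(h_0-h)C(X_N)}\mathbf 1(C(X_N)\ge k).$$
Stage $s$ preserves $e^{sG/N}d\tau$. Induction on $s$ gives $\mathbb E[\hat Zf(X_N)]=\int fe^Gd\tau$, so $Y_n$ is unbiased for every $h$.

The mixing bound of Step 3 holds at every stage. Hence $(X_0,\dots,X_N)$ is within $e^{-n^2}$ in total variation of independent exact draws. For such draws, $|G|\le cn$ gives
$$\mathbb E\hat Z^2\le(1+c/n^2)^N(\mathbb E\hat Z)^2\le c\,(\mathbb E\hat Z)^2.$$
Under (20), the remaining factor of $Y_n$ is largest on $\{C=k\}$, so its second moment is at most $6n$ times its squared mean. Finally, $Y_n\le e^{cn}\theta_n^k$ always holds, while $y_n\ge e^{-cn}\theta_n^k$. The exceptional events therefore contribute only $o(y_n^2)$ to $\mathbb EY_n^2$. □

## 6 SHARPNESS

Let $\kappa=0$. By (3), every $\lambda\in(0,4)$ is subcritical once $\theta<(4-\lambda)/(\lambda+\lambda^2)$. We show that the constant 4 is optimal under the following assumption.

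**Hypothesis H.** *There are $\Delta,\sigma,c_0>0$ for which no randomized algorithm with running time $O(2^{c_0v})$ can estimate the maximum cut of every $v$-vertex graph of degree at most $\Delta$ to within $\sigma v$, with probability at least $2/3$.*

This follows from the randomized Gap Exponential Time Hypothesis (Dinur 2016; Manurangsi and Raghavendra 2017) through the linear-size reductions of Papadimitriou and Yannakakis (1991). In this section, running time refers to a randomized Turing machine, whose output may have a relative rounding error of one percent.

**Theorem 3.** *Assume Hypothesis H. Fix $\lambda>4$, $\theta>0$ and a rational $\mu\in(0,1)$. For sufficiently large $K$, consider the chains that satisfy Condition 1 with $\kappa=0$, have at most $K$ neighbors per name, and obey*
$$\beta^{ij}\ge0,\qquad\sum_jb^{ij}\le\lambda,\qquad\bar p_n\le\tfrac12.$$
*No unbiased estimator with polynomial expected running time is logarithmically efficient along every sequence of such chains.*

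*Proof.* Take a graph with $v$ vertices, $E$ edges and degree at most $\Delta$. We encode its cuts in the order of the transition times. Fix a rational $\lambda_0\in(4,\lambda)$. We will choose a small rational $\epsilon$ with $\lambda_0+\Delta\epsilon\le\lambda$, a large integer $d$, and a small rational $\theta_0\le\min(\theta,\mu/2)$. None of these depends on the graph.

*Step 1: the chain.* Give each vertex $a$ two blocks $P_a$ and $P_a'$, each of $d$ *active* names. Put $k=2dv$, and add isolated *idle* names until $n=\lfloor k/\mu\rfloor$. Then $\lceil\mu n\rceil=k$. For $i\in P_a$, set
$$\beta^{ij}=\lambda_0/d\quad(j\in P'_a),\qquad\beta^{ji}=\epsilon/d\quad(j\in P'_{a'},\ a'\text{ adjacent to }a).$$
All other entries are zero. Let $\mathcal E(\tau)=\sum_{i,j}\beta^{ij}\mathbf 1(\tau_j<\tau_i)$.

For $i\in P_a$, assign the signs $s_i=-1$ and $s_i=+1$ to the first and third quarters of $[0,1]$. For $j\in P'_a$, assign $s_j=+1$ and $s_j=-1$ to the second and fourth quarters. Suppose that all times fall in their designated quarters. Then $\mathbf 1(\tau_j<\tau_i)=(1+s_i)(1+s_j)/4$ for $i$ in any unprimed block and $j$ in any primed block. Writing $m_a$ and $m'_a$ for the mean signs in the blocks,
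$$\mathcal E=\text{const}+\sum_ih_is_i+\frac d4\Big[\lambda_0\sum_am_am'_a-\epsilon\sum_{a\sim a'}m_am'_{a'}\Big].\tag{21}$$
The last sum runs over ordered adjacent pairs, and $h_i=(\lambda_0-\epsilon\deg a)/4$ for $i\in P_a\cup P_a'$. Here and below, "const" is an explicit quantity computable from the degrees.

Let $\psi_0^i$ be the mixture of the symmetric triangular densities on the two quarters of name $i$, with weights proportional to $e^{-h_is_i}$. Put $\psi^i=(1-\theta_0)\psi_0^i+\theta_0$, so that $\theta_0\le\psi^i\le8$. Fix a positive rational $\theta_1\le\theta_0e^{-\lambda}/8$. Give active names the rates $\theta_1\psi^i(t)\exp\sum_j\beta^{ij}B^j$, and idle names the rate $\theta_1\theta_0^2$. All rates are at most $\theta_0$. The chain belongs to the stated class for a $K$ independent of the graph.

*Step 2: the tail probability.* Let $\Xi$ and $\Xi_0$ be the means of $e^{\mathcal E}$ when the active times are independent with densities $\psi^i$ and $\psi_0^i$, respectively. Changing one time changes $\mathcal E$ by at most $\lambda$, so
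$$(1-\theta_0)^k\le\Xi/\Xi_0\le(1+\theta_0e^\lambda)^k.$$

By (4), the probability that exactly the active names switch is at least $e^{-\theta_0n}\theta_1^k\Xi$. On the event $\{C_1\ge k\}$, if $j$ active names survive, then $j'\ge j$ idle names switch. Since $\beta\ge0$, each choice of these two sets has probability at most
$$\theta_1^{k-j}(\theta_1\theta_0^2)^{j'}\Xi\le\theta_1^k\theta_0^{j+j'}\Xi.$$
Summing gives $y_n\le(1+\theta_0)^n\theta_1^k\Xi$. Hence $\log y_n=\text{const}+\log\Xi_0+O(\theta_0dv)$.

The weights in $\psi^i_0$ cancel the linear term of (21). Let $\mathsf H(m)$ be the entropy of a random sign with mean $m$. Each of the $d+1$ possible block means $m$ is attained by between $e^{d\mathsf H(m)}/(d+1)$ and $e^{d\mathsf H(m)}$ sign patterns. Rounding $m$ to a possible value changes $d\,\mathsf H(m)$ by $O(\log d)$. Therefore
$$\log\Xi_0=\text{const}+d\max_{[-1,1]^{2v}}\Phi+O(v\log d),$$
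where
$$\Phi=\sum_af(m_a,m'_a)-\frac\epsilon4\sum_{a\sim a'}m_am'_{a'},\qquad f(m,m')=\mathsf H(m)+\mathsf H(m')+\frac{\lambda_0}4mm'.$$

*Step 3: the maximum.* Replacing unequal $m$ and $m'$ by their average increases $f$. On the diagonal, the critical points solve $m=\tanh(\lambda_0m/4)$. Since $\lambda_0>4$, the maximum $f^*$ is attained at exactly two points $\pm(m_*,m_*)$, with $m_*>0$.

Placing every pair $(m_a,m'_a)$ at one of these points defines a cut and gives $\Phi=vf^*+\epsilon m_*^2(\text{cut}-E/2)$. For a general configuration, move each pair to the nearer maximizer, at $\ell_1$ distance $D(m_a,m_a')$. This changes the second term of $\Phi$ by at most $\epsilon\Delta\sum_aD(m_a,m'_a)$. By compactness, $\max(f-f^*+\epsilon\Delta D)=o(\epsilon)$ as $\epsilon\to0$. Uniformly over the graphs, we obtain
$$\log y_n=\text{const}+d\epsilon m_*^2\,\text{maxcut}+dv\Big[o(\epsilon)+O\Big(\theta_0+\frac{\log d}d\Big)\Big].$$
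Choose $\epsilon$, and then $d$ and $\theta_0$, so that the last term is at most $\sigma d\epsilon m_*^2v/2$ in absolute value. For large $v$, an estimate of $y_n$ within a factor of 2 then determines the maximum cut to within $\sigma v$.

These chains have $|\log y_n|=O(n)$. Logarithmic efficiency along every sequence, and in particular along the worst one, would give $\mathbb EY_n^2\le e^{o(n)}y_n^2$ uniformly over them. Since $n=O(v)$, Chebyshev's inequality shows that the average of $\lceil2^{c_0v/2}\rceil$ trials would be within a factor of 2 of $y_n$ with probability tending to 1. By Markov's inequality, these trials finish within time $2^{c_0v}$ with probability tending to 1. This contradicts Hypothesis H. □

Theorems 2 and 3 locate the threshold only as $\theta\to0$. Its position for fixed $\theta$, and for additive contagion, is left open.
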